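# Minimax Regret of Locally Private Reinforcement Learning in Time-Homogeneous MDPs with Many Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study regret minimization under $\varepsilon$-local differential privacy (LDP) in time-homogeneous MDPs with $S$ states, $A$ actions and horizon $H$. For $\varepsilon\le1$ and $K$ episodes, the best known upper bound is $\widetilde O(H^2S^2\sqrt{AK}/\varepsilon)$. When the randomizer may adapt to earlier messages, the best known lower bound is $\Omega(HS\sqrt{AK}/\varepsilon)$. We show that neither is tight. For $A\ge H$ and large $K$, the minimax regret with adaptive randomizers is $\widetilde\Theta(H^{3/2}S\sqrt{AK}/\varepsilon)$. The upper bound holds for all $S,A,H,K$. It is attained by a polynomial-time model-free algorithm that receives one bit from each user. Wherever its value estimates are still changing, the algorithm replaces the horizon by a random one with few phases.

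## 1 Introduction

A service that learns from its users' trajectories collects sensitive data. Local differential privacy protects this data by having each user run the policy on their own device and return only a randomized message. Garcelon, Perchet, Pike-Burke and Pirotta [1] introduced this model for regret minimization in time-homogeneous tabular MDPs. For small $\varepsilon$, they proved that the optimal regret lies between $H\sqrt{SAK}/\varepsilon$ and $H^3S^2A\sqrt K/\varepsilon$, up to logarithms. They argued that a quadratic dependence on $S$ may be inherent to model-based methods, and asked whether a model-free method could close the gap.

Richard [2] narrowed the range to $HS\sqrt{AK}/\varepsilon$ and $H^2S^2\sqrt{AK}/\varepsilon$. He conjectured that the lower end is correct, so that reinforcement learning (RL) would be $H$ times harder than contextual bandits, as it is without privacy. Yang [3] refuted this for Markov policies and a randomizer fixed in advance. That argument does not apply when the learner may choose each user's randomizer from the earlier messages. This is the standard sequentially interactive form of LDP [6], and it gives each user the same privacy guarantee. It is the setting of this paper.

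**Contributions.**

**1)** We give an algorithm with regret $\widetilde O(H^{3/2}S\sqrt{AK}/\varepsilon)$ and no lower-order terms (Thm. 5). This is smaller than the previous bound by a factor $S\sqrt H$.

**2)** We prove the lower bound $\Omega(HS\sqrt{A\min\{A,H\}K}/\varepsilon)$ for large $K$ (Thm. 2). Hence, for $A\ge H$, the minimax rate is determined in all five parameters up to logarithms, and RL is $H^{3/2}$ times harder than contextual bandits.

For $A<H$ our bounds still differ by $\sqrt{H/A}$. The upper bound assumes that all users share one unknown initial distribution, and its policies keep a small memory within an episode. The lower bound holds under the same conditions.

**Related Work.** Chowdhury and Zhou [4] and Qiao and Wang [5] treat stage-dependent transitions. Like [1, 2], they privatize transition counts, and their LDP bounds are quadratic in $S$. Messages that depend on the current value function are used for linear mixture MDPs in [7].

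Several of our ingredients are known:

- The randomizer is a Gaussian version of the $\ell_2$ mechanism of [6]. As in [2], the message need not be indexed by the action.
- Dyadic decompositions come from private counting [8, 9].
- Estimating increments from a reference value function is variance reduction [10, 11, 12], and our norm bounds are relatives of the total-variance bound of [13].
- Lowering an optimistic value only after a test succeeds follows delayed Q-learning [14]. Our search rule begins with the doubling search of [15].
- Replacing a deadline by a sum of memoryless phases is Carr's maturity randomization [16].
- The lower bound uses a waiting state, as in [17], and the change of measure of [18]. Arrival times also serve as contexts in [3], through a different construction.

The new steps are a hierarchy of random horizons driven by the learner's own progress, and a proof that few increments of the value function need to be estimated (Lems. 8 and 11).

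## 2 Preliminaries

An MDP consists of $S$ states, $A$ actions, a horizon $H$, an initial distribution, transition probabilities $p(\cdot|s,a)$, and rewards in $[0,1]$ with means $r(s,a)$. The distributions are unknown and do not depend on the stage. For $z=(s,a)$ we write $P_zf=\sum_{s'}p(s'|s,a)f(s')$.

A policy may depend on the history of the current episode. Let $v^\pi$ be its expected total reward and let $v^\star=\max_\pi v^\pi$. The regret of a learner that deploys $\pi_1,\dots,\pi_K$ is
$$\mathrm{Reg}(K)=\mathbb E\sum_{k=1}^K(v^\star-v^{\pi_k}).$$
Throughout, $0<\varepsilon\le1$ and $\Lambda=\lceil\log_2(8SAHK)\rceil$. The letter $C$ denotes absolute constants.

### 2.1 Local Differential Privacy in RL

Before episode $k$, the learner chooses a policy $\pi_k$ and a randomizer $\mathcal M_k$, using the earlier messages and its own randomness. A new user executes $\pi_k$, obtains a trajectory $X_k=(s_1,a_1,r_1,\dots,s_{H+1})$, and sends $\mathcal M_k(X_k)$. The learner sees nothing else.

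**Definition 1.** The learner is $\varepsilon$-LDP if every randomizer $\mathcal M$ that it can choose satisfies
$$\mathbb P(\mathcal M(X)\in O)\le e^\varepsilon\,\mathbb P(\mathcal M(X')\in O)$$
for all trajectories $X,X'$ and all measurable sets $O$.

## 3 Lower Bound

**Theorem 2 (Lower bound).** Let $S\ge4$, $A\ge2$, $H\ge4$ and $K\ge S^2AH^9/\varepsilon^2$. For every $\varepsilon$-LDP learner there is an MDP with a fixed initial state on which
$$\mathrm{Reg}(K)\ge \frac{HS\sqrt{A\min\{A,H\}K}}{C\,\varepsilon}.$$

The proof is in App. A. In the hard instance, different groups of actions are competitive at different arrival times. Only a small fraction of users can then try a given action cheaply. Under LDP, the information gained about that action is quadratic in this fraction.

## 4 Exploration with Adaptive Randomizers

In this section and in Apps. B and C, rewards are divided by $H$. They then lie in $[0,1/H]$, and values lie in $[0,1]$.

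A rough count guides the design. To compare $P_zf$ with a guess $\theta$, a user can write $f(s_{t+1})-\theta$ in coordinate $(t,s_t)$ of a vector. If this vector has norm $\nu$, each coordinate can be privatized with noise of order $\nu/\varepsilon$. There are $SHK$ coordinates over all episodes. If $N$ functions must be learned for each state-action pair, Cauchy–Schwarz gives a total error of order
$$\nu\sqrt N\cdot S\sqrt{AHK}/\varepsilon .$$
We therefore need $\nu^2N$ to be polylogarithmic, although the value function depends on the stage and changes during learning.

A fixed value function is Lipschitz in the stage, so it splits into pieces of amplitude $\alpha$ with $\nu^2\approx\alpha$ and $N\approx1/\alpha$. Changes are more expensive. We will see that tracking a total drop of $W$ in $m$ value functions costs $\nu^2N\approx W^2m$. Where the drop is large, we therefore use a random horizon with only about $W^{-2}$ phases. This loses about $m^{-1/2}$ in value, which we make a small fraction of the drop itself.

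### 4.1 Privacy-Preserving Mechanism

The user computes a vector $x$ from the trajectory. Let $\varrho=17\Lambda^{3/2}$ and $\vartheta=\tanh(\varepsilon/2)$. The learner supplies an independent standard Gaussian vector $\gamma$, and the user sends one bit $y\in\{-1,1\}$ with
$$\mathbb P(y=1)=\tfrac12\Big(1+\vartheta\min\{1,\|x\|_2/\varrho\}\,\mathrm{sign}\langle\gamma,x\rangle\Big).\tag{1}$$
Since $(1+\vartheta)/(1-\vartheta)=e^\varepsilon$, this is $\varepsilon$-LDP for every $\gamma$ and every way of computing $x$.

The learner forms $Y=\kappa_0\,y\,\gamma$, where $\kappa_0=\varrho\sqrt{\pi/2}/\vartheta$. If $\|x\|_2\le\varrho$, then $\mathbb E[Y\mid x]=x$.

### 4.2 Random Horizons

Set $m_0=H$ and $m_{i+1}=\lceil m_i/2\rceil$, stopping at the first index $i^*$ with $m_{i^*}=1$. We call $i\in\{0,\dots,i^*\}$ a *level*. There are at most $\Lambda$ levels.

A *clock* is a pair $c=(i,j)$ with $0\le j\le m_i$. At each step, level $i$ *ticks* with probability $m_i/H$, independently across steps and levels. A tick replaces $j$ by $(j-1)_+$ in every clock of that level. We write $c^+$ for the clock after one step, and $\chi_c=\mathbb 1\{j>0\}$. Level $0$ ticks at every step, so it counts the true remaining time.

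Let $T_c$ be the number of steps until $c$ reaches $j=0$, and define the pseudometric
$$D(c,c')=\mathbb E|T_c-T_{c'}|/H .$$
Within one level, $D((i,j),(i,j'))=|j-j'|/m_i$.

For a function $F_c(s)$ of a clock and a state, define
$$(\mathcal T_aF)_c(s)=\chi_c\,r(s,a)+\mathbb E\,[P_{s,a}F_{c^+}].$$
Call $F$ a *supersolution* if $0\le F_{(i,j)}\le j/m_i$ and $F\ge\mathcal T_aF$ for all $a$. Call it *admissible* if in addition $|F_c(s)-F_{c'}(s)|\le D(c,c')$ for all $c,c',s$.

Write $\bar F=\mathbb E\,F_{(0,H)}(s_1)$. Backward induction on level $0$ shows that $\bar F\ge v^\star$ for every supersolution. Finally, define
$$\mathrm{cl}(F)_c(s)=\min_{c'}\{F_{c'}(s)+D(c,c')\}.$$

**Lemma 3.** If $F$ is a supersolution, then $\mathrm{cl}(F)$ is admissible.

The proof is in App. B. When the level is clear we write $F_j$ for $F_{(i,j)}$.

### 4.3 The Algorithm

The parameters are
$$w_i=\frac{C_1\Lambda}{\sqrt{m_i}},\qquad L=C_2\Lambda^4,\qquad W_i=Lw_i,\qquad \sigma=\frac{C_3\Lambda^2}{\varepsilon},$$
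where $C_1,C_2,C_3$ are large absolute constants and $C_2$ is chosen last. Let $\alpha_0$ be the largest power of two that is at most $1/(HK)$.

The algorithm maintains functions $V^1\ge V^2\ge\dots\ge0$, each Lipschitz for $D$, starting from $V^1_{(i,j)}=j/m_i$.

**Epochs and windows.** Epoch $q$ consists of the episodes $2^q\le k<2^{q+1}$. Its *reference* is $R=V^{2^q}$, and the *drop* at episode $k$ is $U^k=R-V^k$.

Put $k_b=2^b\lfloor k/2^b\rfloor$. The nonempty intervals $I=[k_{b+1},k_b)$ with $0\le b<q$ are the *windows live at $k$*. Their increments $u^I=V^{k_{b+1}}-V^{k_b}$ are nonnegative and sum to $U^k$. Distinct windows of the same length are disjoint.

**Tests.** A *test* consists of a level $i$, an amplitude $\alpha\in[\alpha_0,1]$, a weight $\nu\ge\alpha$, a partition of $\{0,\dots,m_i\}$ into blocks, and functions $f_j\in[0,2\alpha]$ of the reward and next state. The function $f_j$ depends on $j$ only through its block. Blocks of length $\lambda$ are the level sets of $\lfloor j/\lambda\rfloor$. In each episode, level $i$ has the following tests, at most $2\Lambda^2$ in all.

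1. *Reward test.* There is one block. Set $\alpha=1/H$ and $\nu^2=L\alpha$, and let $f$ be $1/H$ minus the reward.

2. *Reference tests.* For each power of two $1\le\lambda\le m_i$, use blocks of length $\lambda$, and set
$$\alpha=\lambda/m_i,\qquad \nu^2=L\alpha,\qquad f_j=\alpha-R_{\lambda\lfloor j/\lambda\rfloor}+R_{2\lambda\lfloor j/(2\lambda)\rfloor}.$$
Summing $\alpha-f_j$ over these tests gives $R_j$.

3. *Increment tests.* There is one for each live window $I$ and each $\alpha\in\{\alpha_0,2\alpha_0,\dots,1/2\}$. Let $\lambda_\alpha=1$ if $\alpha<2W_i$. Otherwise let $\lambda_\alpha$ be the largest power of two that is at most $\max\{1,\alpha m_i/4\}$. Use blocks of length $\lambda_\alpha$, write $B_\alpha(j)$ for the block of $j$, and set
$$\nu^2=\alpha\max\{\alpha,W_i\},\qquad f_j=\Big(\min_{j'\in B_\alpha(j)}u^I_{j'}-\alpha\Big)_+-\Big(\min_{j'\in B_{2\alpha}(j)}u^I_{j'}-2\alpha\Big)_+ .$$

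The blocks are nested, and $u^I_j(s)$ varies by at most $\alpha$ on $B_{2\alpha}(j)$. So increment tests do take values in $[0,2\alpha]$. They also satisfy
$$f_j\le(u^I_j-\alpha)_+,\qquad u^I_j-\alpha_0\le\sum_\alpha f_j\le u^I_j,\qquad f_j=\min\{(u_j^I-\alpha)_+,\alpha\}\ \text{ if }\alpha<W_i.\tag{2}$$
Reward and reference tests last for one epoch. An increment test lasts as long as its window is live.

**Cells and optimistic values.** A *cell* is a test together with a pair $(s,a)$ and a block. Its mean $\mu$ is the expectation of $f_j$ after playing $a$ in $s$. Each cell stores an estimate $\theta$ and a step size $\eta$, initially $\theta=0$ and $\eta=\alpha_0$.

For a clock $c$ of level $i$, using the level-$i$ cells determined by $(s,a)$ and $c^+$, define
$$Q^k_c(s,a)=\chi_c\Big(\frac1H-\theta_{\rm reward}\Big)+\mathbb E_{c^+}\Big[\sum_{\rm reference}(\alpha-\theta)-\sum_{\rm increment}\theta\Big],$$
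$$V^{k+1}=\mathrm{cl}\Big(\min\big\{V^k,\ (\max_aQ^k)_+\big\}\Big).\tag{3}$$
Let $a^k_c(s)$ maximize $Q^k_c(s,\cdot)$, with ties broken by a fixed rule.

**One episode.** The learner draws all ticks in advance. This gives clocks $c^i_1=(i,m_i),c^i_2,\dots,c^i_{H+1}$ on every level. The user then runs Alg. 1.

> **Algorithm 1 (user $k$).** Set $i=0$ and $x=0$. Let $Z_i$ denote the current sum of squares of the entries of $x$ that belong to level-$i$ tests. For $t=1,\dots,H$:
>
> 1. While $i\le i^*$ and either $U^k_{c^i_t}(s_t)>W_i$ or $Z_i>1$, increase $i$ by one.
> 2. If $i>i^*$, play a fixed action and record nothing.
> 3. Otherwise, play $a_t=a^k_{c^i_t}(s_t)$ and observe $(r_t,s_{t+1})$. For each level-$i$ test, take the cell determined by $(s_t,a_t)$ and $c^i_{t+1}$. For $l=1,2$, set
> $$x[\text{test},l,t,s_t]=\big(f(r_t,s_{t+1})-\theta-l\eta\big)/\nu .$$
>
> Finally, send the bit (1).

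**Updating a cell.** The *slots* of a level-$i$ cell with pair $(s,a)$ are the steps $t$ at which $a^k_{c^i_t}(s)=a$ and $c^i_{t+1}$ lies in its block. The learner knows the slots. In each episode, the cells of one test have $SH$ slots in total.

Let $n$ be the number of slots of the cell since it last changed. Let $\Sigma_l$ be the sum of $\nu\,Y[\text{test},l,t,s]$ over those slots. After each episode, the first applicable rule below is used.

- *Up.* If $\Sigma_1>\nu\sigma\sqrt n$, add $\eta$ to $\theta$. Then double $\eta$ if the cell has never made a down move, and multiply $\eta$ by $2/3$ otherwise.
- *Down.* If $\Sigma_2<-\nu\sigma\sqrt n$, multiply $\eta$ by $2/3$.

A cell with $\eta<\alpha_0$ is frozen and never changes again.

Define the *error* of a cell as $\mathrm{err}=\mu-\theta+2\eta$. Let $d_k$ be the expected number of times the cell is used in step 3 of episode $k$, given the earlier episodes and the ticks.

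**Proposition 4.** There are events $\mathcal G_1\supseteq\dots\supseteq\mathcal G_K$, with $\mathcal G_k$ determined by the episodes before $k$ and $\mathbb P(\mathcal G_K)\ge1-1/K$, such that the following hold on $\mathcal G_k$.

(a) The functions $V^1,\dots,V^k$ are admissible. Up to episode $k$, every cell satisfies $\theta\le\mu$ and $\mathrm{err}\le2\mu+2\alpha_0\le6\alpha$.

(b) Every cell with $n$ slots up to and including episode $k$ satisfies
$$\sum_{k'\le k}d_{k'}\,\mathrm{err}_{k'}\le C\nu\sigma\sqrt{\Lambda n}+5\alpha_0\sum_{k'\le k}d_{k'}.$$

The proof is in App. B. Each cell can thus be bounded either by its signal, using (a), or by its noise, using (b). The choice is made only in the analysis.

### 4.4 Regret Guarantees

**Theorem 5 (Upper bound).** The algorithm is $\varepsilon$-LDP. In every MDP with rewards in $[0,1]$, and for every $K$,
$$\mathrm{Reg}(K)\le C\Lambda^{15}\,\frac{H^{3/2}S\sqrt{AK}}{\varepsilon}.$$

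The proof is in App. C. We have not optimized the power of $\Lambda$. There are $O(H)$ clocks and $O(SAH\Lambda^2)$ cells at any time, so each episode takes polynomial time. No transition probability is estimated.

## 5 Fixed and Adaptive Randomizers

Table 1 lists the coefficient of $\sqrt K/\varepsilon$ for large $K$, ignoring logarithms.

| Result | Randomizer | Upper bound | Lower bound |
|---|---|---|---|
| Garcelon et al. [1] | fixed | $H^3S^2A$ | $H\sqrt{SA}$ |
| Richard [2] | fixed; lower bound also adaptive | $H^2S^2\sqrt A$ | $HS\sqrt A$ |
| Yang [3], $A=2$ | fixed, with Markov policies | | $H^2S$ |
| Thms. 2 and 5 | adaptive | $H^{3/2}S\sqrt A$ | $HS\sqrt{A\min\{A,H\}}$ |

*Table 1. The upper bounds of [1, 2] use Markov policies and allow the initial distribution to vary between users.*

Theorem 1 of [3] assumes $A=2$, $H\ge256$, $S\ge CH^4$ and $K\ge CS^2H^{10}/\varepsilon^2$. It states that every learner with Markov policies and a fixed $\varepsilon$-LDP randomizer has regret $\Omega(H^2S\sqrt K/\varepsilon)$ on some MDP with a fixed initial state. The bound of Thm. 5 is smaller by a factor $\sqrt H$, up to logarithms. So our rate cannot be attained for all parameters within the original protocol of [1].

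## 6 Conclusion

For $A\ge H$ and large $K$, the minimax regret of sequentially interactive LDP learning in time-homogeneous MDPs is $\widetilde\Theta(H^{3/2}S\sqrt{AK}/\varepsilon)$. A model-free algorithm attains it, as [1] suggested might be possible. Variance reduction, which [1] found unhelpful for privatized counts, is essential to this algorithm because it lowers the sensitivity of the message.

The factor $\sqrt{H/A}$ for $A<H$ remains open. It is also open whether our rate can be attained with Markov policies, or with adversarial initial states.

## References

[1] E. Garcelon, V. Perchet, C. Pike-Burke, M. Pirotta. Local differential privacy for regret minimization in reinforcement learning. NeurIPS 2021. arXiv:2010.07778.

[2] H. Richard. Improved regret bounds in tabular RL under local differential privacy. arXiv:2611.03026, 2026.

[3] K. Yang. A lower bound of order $H^2S\sqrt K/\varepsilon$ on minimax regret in locally private tabular reinforcement learning. arXiv:2612.20637, 2026.

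[4] S. R. Chowdhury, X. Zhou. Differentially private regret minimization in episodic Markov decision processes. AAAI 2022.

[5] D. Qiao, Y.-X. Wang. Near-optimal differentially private reinforcement learning. AISTATS 2023.

[6] J. Duchi, M. Jordan, M. Wainwright. Minimax optimal procedures for locally private estimation. JASA, 2018.

[7] C. Liao, J. He, Q. Gu. Locally differentially private reinforcement learning for linear mixture Markov decision processes. arXiv:2110.10133, 2021.

[8] C. Dwork, M. Naor, T. Pitassi, G. Rothblum. Differential privacy under continual observation. STOC 2010.

[9] T.-H. H. Chan, E. Shi, D. Song. Private and continual release of statistics. ACM TISSEC, 2011.

[10] A. Sidford, M. Wang, X. Wu, L. Yang, Y. Ye. Near-optimal time and sample complexities for solving Markov decision processes with a generative model. NeurIPS 2018.

[11] Z. Zhang, Y. Zhou, X. Ji. Almost optimal model-free reinforcement learning via reference-advantage decomposition. NeurIPS 2020.

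[12] Y. Jin, I. Karmarkar, A. Sidford, J. Wang. Truncated variance reduced value iteration. NeurIPS 2024.

[13] M. G. Azar, I. Osband, R. Munos. Minimax regret bounds for reinforcement learning. ICML 2017.

[14] A. Strehl, L. Li, E. Wiewiora, J. Langford, M. Littman. PAC model-free reinforcement learning. ICML 2006.

[15] J. Bentley, A. Yao. An almost optimal algorithm for unbounded searching. Information Processing Letters, 1976.

[16] P. Carr. Randomization and the American put. Review of Financial Studies, 1998.

[17] O. D. Domingues, P. Ménard, E. Kaufmann, M. Valko. Episodic reinforcement learning in finite MDPs: minimax lower bounds revisited. ALT 2021.

[18] P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. SIAM Journal on Computing, 2002.

---

# Appendix

## A Regret Lower Bound (Proof of Thm. 2)

Set
$$n=S-3,\quad M=\min\{\lfloor A/2\rfloor,H-1\},\quad B=\lfloor A/M\rfloor\ge2,\quad \kappa=\frac1{MH},\quad \Delta=\frac{nM\sqrt B}{1100\,\varepsilon\sqrt K}.$$
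The assumption on $K$ gives $\Delta\le1/(4M^2H^2)$. In particular $\Delta H\le\kappa/4$.

**The instances.** There are $n$ decision states, a waiting state, and two absorbing states $+$ and $-$ with rewards $1$ and $0$. The user starts in the waiting state, which pays $0$. Under every action, the user leaves it with probability $1/H$ for a uniformly random decision state.

Let $T\in\{0,\dots,H-2\}$ be the number of steps left after the decision. Each value of $T$ has probability
$$q_T=H^{-1}(1-1/H)^{H-2-T}\in[1/(eH),\,1/H].$$
Split these values into consecutive nonempty intervals $I_1<\dots<I_M$ of size at most $2H/M$. Define
$$r_1=1,\qquad r_{g+1}=r_g-\kappa\big(\max I_g+\tfrac12\big).$$
These numbers lie in $[0,1]$.

Index $MB$ of the actions by $(g,b)\in[M]\times[B]$. An instance is an array $\xi_{xg}\in\{0,\dots,B\}$. In decision state $x$, action $(g,b)$ pays $r_g$ and leads to $+$ with probability
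$$(g-1)\kappa+\Delta\,\mathbb 1\{\xi_{xg}=b\},$$
and otherwise to $-$. Any remaining action pays $0$ and leads to $-$.

Draw the $\xi_{xg}$ independently, equal to $0$ with probability $1/2$ and otherwise uniform on $[B]$. Let $\mathcal R$ be the regret averaged over $\xi$. We will show that $\mathcal R\ge\Delta HK/120$, so we may assume $\mathcal R\le\Delta HK$.

**Mistimed actions are rare.** The lines $\ell_g(T)=r_g+(g-1)\kappa T$ satisfy
$$\ell_{g+1}(T)-\ell_g(T)=\kappa\big(T-\max I_g-\tfrac12\big).$$
So on $I_g$, the line $\ell_g$ exceeds every other line by at least $\kappa/2$.

Call a decision at $T\in I_g$ *mistimed* if its action is not in group $g$. Such a decision loses at least $\kappa/4+\Delta T\,\mathbb 1\{\xi_{xg}\ne0\}$. If $\beta_k$ is the probability of a mistimed decision under $\pi_k$, then
$$\mathbb E\sum_k\beta_k\le4\mathcal R/\kappa\le K/M.$$

Let $d_k(x,g,b)$ be the probability under $\pi_k$ of playing $(g,b)$ in $x$. For a given policy it does not depend on $\xi$. Its well-timed part is at most $2/(nM)$, and its mistimed part is at most $1/n$. Therefore
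$$\mathbb E\sum_k\sum_{x,g,b}d_k(x,g,b)^2\le\mathbb E\sum_k\Big(\frac4{nM}+\frac{2\beta_k}n\Big)\le\frac{6K}{nM}.\tag{4}$$

**Bounding the information.** Theorem 1 of [6] states that an $\varepsilon$-LDP randomizer maps two laws at total variation distance $\delta$ to laws with KL divergence at most $4(e^\varepsilon-1)^2\delta^2$. For $\varepsilon\le1$ this is at most $12\varepsilon^2\delta^2$.

Changing $\xi_{xg}$ from $0$ to $b$ changes the trajectory law by at most $\Delta\,d_k(x,g,b)$ in total variation. Let $\mathrm{KL}_{xgb}$ be the divergence of the law of the learner's history under $\xi_{xg}=0$ from its law under $\xi_{xg}=b$, averaged over the other coordinates. The chain rule, the inequality $\mathbb E[\,\cdot\mid\xi_{xg}=0]\le2\,\mathbb E[\,\cdot\,]$ for nonnegative variables, and (4) give
$$\sum_{x,g,b}\mathrm{KL}_{xgb}\le\frac{144\,\varepsilon^2\Delta^2K}{nM}.\tag{5}$$

**Finishing the proof.** Put $\omega_g=\frac1n\sum_{T\in I_g}Tq_T$. Then
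$$\omega_g\le\frac{2H}{nM},\qquad \sum_{x,g}\omega_g\ge\frac{(H-1)(H-2)}{2eH}\ge\frac H{15}.$$
For $\omega_g>0$ define
$$F_{xgb}=\frac1{K\omega_g}\sum_k\sum_{T\in I_g}T\cdot\mathbb P_{\pi_k}\big(\text{play }(g,b)\text{ in }x\text{ with }T\text{ steps left}\big).$$
These are nonnegative functions of the learner's history, and $\sum_bF_{xgb}\le1$.

When $\xi_{xg}=b$, decisions in $x$ with $T\in I_g$ contribute at least $K\Delta\omega_g(1-F_{xgb})$ to the regret. By the Pinsker and Jensen inequalities,
$$\mathbb E[F_{xgb}\mid\xi_{xg}=b]\le\mathbb E[F_{xgb}\mid\xi_{xg}=0]+\sqrt{\mathrm{KL}_{xgb}/2}.$$
Using Cauchy–Schwarz and (5),
$$\mathcal R\ge\frac{K\Delta}2\sum_{x,g}\omega_g\Big(1-\frac1B-\frac1B\sum_b\sqrt{\mathrm{KL}_{xgb}/2}\Big)\ge\frac{K\Delta H}2\Big(\frac1{30}-\frac{17\,\varepsilon\Delta\sqrt K}{nM\sqrt B}\Big)\ge\frac{K\Delta H}{120}.$$
Since $n\ge S/4$, $MB\ge A/2$ and $M\ge\min\{A,H\}/3$, some instance has the claimed regret. ∎

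## B Optimism and Concentration (Proofs of Lem. 3 and Prop. 4)

**Proof of Lem. 3.** We have $0\le\mathrm{cl}(F)\le F$, and the triangle inequality gives the Lipschitz property. Conditioning on the first step gives
$$D(c,c')=|\chi_c-\chi_{c'}|/H+\mathbb E\,D(c^+,c'^+).$$
Let $c'$ attain the minimum defining $\mathrm{cl}(F)_c(s)$. Since $r\le1/H$, for every $a$ we get
$$\mathrm{cl}(F)_c(s)\ge\chi_{c'}r(s,a)+\frac{|\chi_c-\chi_{c'}|}H+\mathbb E\big[P_{s,a}F_{c'^+}+D(c^+,c'^+)\big]\ge(\mathcal T_a\,\mathrm{cl}(F))_c(s).\qquad∎$$

**Proof of Prop. 4.**

*Good event.* Fix a cell, an index $l$, and an episode in which the cell has $n'$ slots. Condition on the past and the ticks. The sum of the coordinates of $Y$ over these slots has absolute value distributed as $\kappa_0|\mathcal N(0,n')|$. Its centered version is therefore sub-Gaussian with variance proxy $C\kappa_0^2n'$.

Fix also a starting episode and an integer $n$. By the maximal inequality for exponential supermartingales, the probability that the accumulated centered sum exceeds $\sigma\sqrt n$ in absolute value, at a time when $n$ slots have accumulated, is at most $2\exp(-\sigma^2/(C\kappa_0^2))$.

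There are $2^{O(\Lambda)}$ choices of cell, index, starting episode and $n$. Also $\sigma^2/\kappa_0^2\ge C_3^2\Lambda/C$. Let $\mathcal G_k$ be the event that no such deviation occurs before episode $k$. For $C_3$ large, $\mathbb P(\mathcal G_K)\ge1-1/K$ and $\sigma\ge\varrho$.

*Part (a).* We use induction on the episode. Before the first down move, $\eta=\theta+\alpha_0$. Afterwards $\eta$ never increases and $\theta$ never decreases. So $\eta\le\theta+\alpha_0$ always.

Suppose that $\theta\le\mu$ in every cell. Then $\mathrm{err}\le2\mu+2\alpha_0$ and $\theta+2\eta\le8\alpha$. Every entry of $x$ is thus at most $8$ in absolute value. One step adds at most $256\Lambda^2$ to $Z_i$, and level $i$ is left once $Z_i>1$. Hence $\|x\|_2^2\le257\Lambda^3\le\varrho^2$, and $Y$ is unbiased for $x$.

The level at step $t$ is chosen before $(r_t,s_{t+1})$ is drawn. So episode $k$ adds to $\Sigma_l$ a quantity with conditional mean $d_k(\mu-\theta-l\eta)$. On the good event,
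$$\Big|\Sigma_l-(\mu-\theta-l\eta)\sum d_k\Big|\le\nu\sigma\sqrt n,\tag{6}$$
where the sum runs over the episodes since the cell last changed. An up move therefore implies $\mu>\theta+\eta$, and a down move implies $\mu<\theta+2\eta$. This preserves $\theta\le\mu$. It also gives $\mu\le\theta+3\eta$ from the first down move onwards.

The function $V^1$ is admissible. If $V^k$ is admissible, then $\theta\le\mu$ and (2) give $Q^k(\cdot,a)\ge\mathcal T_aV^k\ge0$. So $F=\min\{V^k,\max_aQ^k\}$ satisfies $F\ge\mathcal T_aV^k\ge\mathcal T_aF$ for every $a$. By Lem. 3, $V^{k+1}$ is admissible.

*Part (b).* A cell changes $O(\Lambda)$ times, because $\eta$ doubles up to at most $3\alpha$ and then shrinks geometrically. Consider a period during which it is unchanged and not frozen.

- If $\mu\ge\theta+\frac32\eta$, take $l=1$ and $\delta=\mu-\theta-\eta$.
- Otherwise, take $l=2$ and $\delta=\theta+2\eta-\mu$.

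In both cases $\mathrm{err}\le7\delta$. Let the period have $n$ slots. No rule fires before its last episode, so (6) gives $\delta\sum d_k\le2\nu\sigma\sqrt n$ over the earlier episodes. The last episode adds at most $\nu\varrho\sqrt n$, because $\|x\|_2\le\varrho$. The period thus contributes at most $21\nu\sigma\sqrt n$.

Cauchy–Schwarz over the periods gives the first term of (b). A frozen cell has $\mathrm{err}\le5\eta\le5\alpha_0$, which gives the second. ∎

## C Regret Upper Bound (Proof of Thm. 5)

Privacy follows from (1). If $K<H$, the regret bound is trivial, so assume $K\ge H$.

### C.1 Regret Decomposition

Throughout C.1 and C.2, fix an episode $k$ and a past in $\mathcal G_k$. Expectations are over the ticks and the trajectory of this episode. Write $V=V^k$ and $U=U^k$. An *iterate* means a function $V^{k'}$ with $k'\le k$ in the current epoch.

Let $\tau_i$ be the first step at which the user's level is at least $i$ after step 1 of Alg. 1, or $H+1$ if there is none. Let $\mathcal E_i=\{\tau_i\le H\}$. The user acts at level $i$ for $\tau_i\le t<\tau_{i+1}$, and $\sum^{(i)}$ denotes a sum over these steps. Inside such a sum, write $c_t=c^i_t$ and $P_t=P_{s_t,a_t}$.

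For a function $F$, define
$$\mathrm{in}_i(F)=\mathbb E\big[\mathbb 1_{\mathcal E_i}F_{c^i_{\tau_i}}(s_{\tau_i})\big],\qquad \mathrm{out}_i(F)=\mathbb E\big[\mathbb 1_{\mathcal E_i}F_{c^i_{\tau_{i+1}}}(s_{\tau_{i+1}})\big],$$
and put $\mathrm{in}_{i^*+1}=0$. Let $\mathsf P_tF$ be the expectation of $F_{c_{t+1}}(s_{t+1})$ over both the tick and the transition at step $t$. The user's choices at step $t$ depend only on earlier ticks, so
$$\mathrm{in}_i(F)-\mathrm{out}_i(F)=\mathbb E\textstyle\sum^{(i)}\big(F_{c_t}(s_t)-\mathsf P_tF\big).\tag{7}$$

For admissible $F$, let $g^F_t=(F-\mathcal T_{a_t}F)_{c_t}(s_t)\ge0$. Define
$$\Gamma(F)=\sum_i\mathbb E{\textstyle\sum^{(i)}}g^F_t,\qquad G=\sum_i\mathbb E{\textstyle\sum^{(i)}}\chi_{c_t}r_t,$$
$$J=\frac1K+\sum_{i\le i^*}w_i\,\mathbb P(\mathcal E_{i+1}),\qquad \Phi=\bar U+\Gamma(V)+4J.$$
Here $J$ measures the cost of changing level. Rewards are nonnegative, so $G\le v^{\pi_k}\le v^\star\le\bar V$. The regret of the episode is therefore at most $\bar V-G$.

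**Lemma 6.** For $C_1$ large, the following hold with probability at least $1-1/(\Lambda K)$. For all $i<i^*$ and all $t\le H+1$, we have $D(c^i_t,c^{i+1}_t)\le w_i$. For all $i\ge1$, the final clock $c^i_{H+1}=(i,j)$ satisfies $j/m_i\le w_{i-1}$.

*Proof.* The variable $T_{(i,j)}/H$ has mean $j/m_i$ and variance at most $1/m_i$. Hence
$$D((i,j),(i',j'))\le|j/m_i-j'/m_{i'}|+m_i^{-1/2}+m_{i'}^{-1/2}.$$
Write $c^i_t=(i,j^i_t)$. Bernstein's inequality for the number of ticks and a union bound give, with the stated probability,
$$\big|j^i_t/m_i-(H-t+1)/H\big|\le C\Lambda/\sqrt{m_i}\qquad\text{for all }i,t.$$
Both claims follow because $m_{i+1}\ge m_i/2$. ∎

**Lemma 7.** Every admissible $F$ satisfies $|\bar F-G-\Gamma(F)|\le2J$. Every iterate $F$ satisfies $\Gamma(F)\le\Phi$. Moreover, $\mathrm{out}_i(U)\le\Phi$ for all $i$.

*Proof.* Compare the variables averaged in $\mathrm{out}_i(F)$ and $\mathrm{in}_{i+1}(F)$ on the event of Lem. 6.

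- On $\mathcal E_{i+1}$ they differ by at most $w_i$. For $i=i^*$ this uses $w_{i^*}\ge1$.
- On $\mathcal E_i\setminus\mathcal E_{i+1}$ they differ by at most $w_{i-1}$ if $i\ge1$, and both vanish if $i=0$.

Off that event they differ by at most $1$. Therefore
$$\sum_i|\mathrm{out}_i(F)-\mathrm{in}_{i+1}(F)|\le2J.\tag{8}$$
Summing (7) over $i$ gives the first claim. For an iterate,
$$\Gamma(F)\le\bar R-G+2J=\bar U+(\bar V-G)+2J\le\Phi.$$
Finally, $\mathsf P_tU-U_{c_t}(s_t)=g^V_t-g^R_t\le g_t^V$. Sum (7) over the levels up to $i$, and apply (8) to both $R$ and $V$. This gives $\mathrm{out}_i(U)\le\bar U+\Gamma(V)+4J$. ∎

The next lemma bounds the fluctuations of any increment along the trajectory by $\Phi$, with no factor of $H$.

**Lemma 8.** Fix a level $i$.

(a) $\mathbb E\sum^{(i)}P_t(U_{c_{t+1}}-W_i)_+\le\Phi$.

(b) Let $u=F-F'\ge0$ be a difference of iterates. Let $\psi$ be convex, nondecreasing and $1$-Lipschitz, with $\psi(0)=0$. Then
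$$\mathbb E\textstyle\sum^{(i)}\big[P_t\psi(u_{c_{t+1}})-\psi(P_tu_{c_{t+1}})\big]\le2\Phi.$$

(c) Every increment test satisfies $\mathbb E\sum^{(i)}(f-\mu)^2\le4\alpha\Phi$, where $f$ and $\mu$ are the observed value and the cell mean at step $t$.

*Proof.* (a) If $U_{c_{t+1}}(s_{t+1})>W_i$, then $\tau_{i+1}=t+1$. So the left side is at most $\mathrm{out}_i(U)$.

(b) By Jensen's inequality over the tick, the left side is at most $\mathbb E\sum^{(i)}[\mathsf P_t\psi(u)-\psi(\mathsf P_tu)]$. By (7), this equals
$$\mathrm{out}_i(\psi(u))-\mathrm{in}_i(\psi(u))+\mathbb E\textstyle\sum^{(i)}\big[\psi(u_{c_t}(s_t))-\psi(\mathsf P_tu)\big].$$
We have $0\le\psi(u)\le U$. Each bracket is at most $(g^F_t-g^{F'}_t)_+\le g^F_t$. So the total is at most $\mathrm{out}_i(U)+\Gamma(F)\le2\Phi$.

(c) If $\alpha\ge W_i$, then (2) gives $f^2\le2\alpha(U-W_i)_+$, and (a) applies.

If $\alpha<W_i$, then $f=\phi(u^I)$ with $\phi(v)=\min\{(v-\alpha)_+,\alpha\}$. Take $\psi'=\phi/\alpha$. Since $\psi$ is convex and $\psi'$ is $(1/\alpha)$-Lipschitz,
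$$(\phi(v')-\phi(v))^2\le2\alpha\big[\psi(v')-\psi(v)-\psi'(v)(v'-v)\big].$$
Put $v'=u^I_{c_{t+1}}(s_{t+1})$ and $v=P_tu^I_{c_{t+1}}$, and average over $s_{t+1}$. The left side dominates the conditional variance of $f$, and the linear term vanishes. Now apply (b). ∎

### C.2 The Cost of Changing Level

**Lemma 9.** For each reward or reference test of level $i$, with probability at least $1-2^{-4\Lambda}$,
$$\textstyle\sum^{(i)}(f-\mu)^2\le128\Lambda\alpha.$$

*Proof.* For the reward test, the sum is at most $1/H=\alpha$.

For a reference test, condition on the ticks and extend the sum to all $t\le H$, evaluating the test along the actual trajectory. At step $t$ we have $\alpha-f=\phi_t:=R_{j_t}-R_{j'_t}$, for two deterministic nonincreasing sequences $j_t$ and $j'_t$. Also $|\phi_t|\le\alpha$, and $t\mapsto\phi_t$ is constant on each of at most $1+1/\alpha$ intervals.

Put $h_t(j)=R_j(s_t)-P_tR_j+1/H$. A tick has probability $m_i/H$ and changes $R_j$ by at most $1/m_i$. So the supersolution property gives $h_t(j)\ge0$.

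Let $\mathbb E_{t_0}$ condition on the trajectory up to $s_{t_0}$. Telescoping and the Lipschitz property give
$$\mathbb E_{t_0}\sum_{t\ge t_0}h_t(j_t)\le2+\sum_{t<H}\frac{j_t-j_{t+1}}{m_i}\le3,$$
and the same holds for $j'_t$. Next,
$$P_t\phi_t^2-(P_t\phi_t)^2\le\big[P_t\phi_t^2-\phi_t(s_t)^2\big]+2\alpha\big(h_t(j_t)+h_t(j'_t)\big).$$
In expectation, the brackets telescope on each interval and total at most $\alpha^2(1+1/\alpha)\le2\alpha$. Hence
$$\mathbb E_{t_0}\sum_{t\ge t_0}(f-\mu)^2\le14\alpha.$$
By Markov's inequality, from any stopping time the sum grows by a further $28\alpha$ with probability at most $1/2$. Each term is at most $4\alpha$. So the sum exceeds $32\alpha n$ with probability at most $2^{-n}$. Take $n=4\Lambda$. ∎

Let $\mathrm{Err}=\sum_i\mathbb E\sum^{(i)}\sum_{\rm tests}\mathrm{err}$ be the expected total error of the cells used in the episode.

**Lemma 10.** For $C_2$ large,
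$$J\le \frac{C\Lambda^3}{L}(\Phi+\mathrm{Err})+\frac CK,$$
where $C$ does not depend on $C_2$.

*Proof.* Level $i$ is left because $U>W_i$ with probability at most $\mathrm{out}_i(U)/W_i$. This contributes at most $\Phi/L$ to $J$.

For the other cause of leaving, note that $|\mu-\theta-l\eta|\le\mathrm{err}$ and $\mathrm{err}^2\le6\alpha\,\mathrm{err}$. So
$$Z_i\le4\,{\textstyle\sum^{(i)}}\sum_{\rm tests}\frac{(f-\mu)^2+6\alpha\,\mathrm{err}}{\nu^2}.$$
By Lem. 9, the terms $(f-\mu)^2$ of the reward and reference tests contribute at most $C\Lambda^2/L\le1/2$, except with probability $(\Lambda+1)2^{-4\Lambda}$. These exceptions add at most $C/K$ to $J$.

Apply Markov's inequality at threshold $1/2$ to the remaining terms, using Lem. 8(c). We have $w_i\alpha/\nu^2\le1/L$ for increment tests, and $w_i\alpha/\nu^2\le C_1\Lambda/L$ for the others. Summing over at most $2\Lambda^2$ tests and $\Lambda$ levels proves the claim. ∎

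### C.3 Few Increments Need to Be Estimated

Fix an epoch $q$, a level $i$ with $W=W_i$, a window length $2^b$, an amplitude $\alpha$, a pair $z$ and a block $B$. Each window $I$ of that length determines one cell. Call its mean $\mu_I$.

Let $\psi(v)=(v-\alpha)_+$. For an episode $k$ of the epoch and $j\in B$, define
$$\Psi_k(z,j)=2P_z(U^k_j-W)_++\sum_{b'=b+1}^q\Big[P_z\psi(u^{b'}_j)-\psi(P_zu^{b'}_j)\Big],\qquad u^{b'}=V^{k_{b'}}-V^{k_b}.$$
Every term is nonnegative, by Jensen's inequality.

**Lemma 11.** All but at most $CL\Lambda^2\max\{1,W/\alpha\}$ windows $I$ satisfy
$$\mu_I\le\alpha_0+\Psi_k(z,j)/L$$
for every $j\in B$ and every episode $k$ at which $I$ is live.

*Proof.* The argument is deterministic. Set $V^k=V^K$ for $k>K$. We will divide the windows into at most $8\Lambda\max\{1,W/\alpha\}$ groups such that
$$S_I:=\sum_{\substack{I'\le I\\ I'\text{ in the group of }I}}\mu_{I'}\le\Psi_k(z,j)\tag{9}$$
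whenever $I$ is live at $k$ and $j\in B$.

This suffices. A window that violates the conclusion has $\mu_I>\alpha_0$ and $\mu_I>S_I/L$. After the first such window of a group, each further one multiplies the partial sum by more than $(1-1/L)^{-1}$. Partial sums are at most $1$. So each group contains at most $1+L\ln(1/\alpha_0)\le2L\Lambda$ violations.

To construct the groups, we use $f_j\le\psi(u^I_j)$ from (2) and the superadditivity of $\psi$ on $[0,\infty)$.

*Case $\alpha\ge W$.* Use a single group. Then $S_I\le P_z\psi(U^k_j)\le P_z(U^k_j-W)_+$, which gives (9).

*Case $\alpha<W$.* Here $B=\{j\}$. Let $y(k)=P_z(R_j-V^k_j)$, which is nondecreasing in $k$.

The windows $I=[\cdot,\beta)$ with $y(\beta)>2W$ form one group. For them,
$$S_I\le y(\beta)\le2(y(\beta)-W)\le2P_z(U^k_j-W)_+.$$

For the remaining windows, call a dyadic subinterval $[\beta_1,\beta_2)$ of the epoch *heavy* if
$$\min\{y(\beta_2),2W\}-\min\{y(\beta_1),2W\}>\alpha,$$
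and *light* otherwise. There are at most $2W/\alpha$ heavy intervals of each length. Every maximal light interval is either the whole epoch or a half of a heavy interval.

Let each heavy window be its own group. Then $S_I=\mu_I$ need not satisfy (9), but such a group contains at most one violation anyway. Group the light windows by the maximal light interval that contains them. In total there are at most $2+6\Lambda W/\alpha\le8\Lambda W/\alpha$ groups.

It remains to check (9) for a light window $I=[k_{b+1},k_b)$ that is live at $k$. Its maximal light interval starts at $k_{b'}$ for some $b'\in\{b+1,\dots,q\}$. Since $y(k_b)\le2W$, lightness gives
$$P_zu^{b'}_j=y(k_b)-y(k_{b'})\le\alpha.$$
Thus $\psi(P_zu^{b'}_j)=0$, and superadditivity gives $S_I\le P_z\psi(u^{b'}_j)\le\Psi_k(z,j)$. ∎

### C.4 Finishing the Proof

For a quantity $X_k$ attached to episode $k$, write
$$\langle X\rangle_q=\mathbb E\sum_{k\in\text{epoch }q}\mathbb 1_{\mathcal G_k}X_k.$$
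Put $\mathfrak B=\Lambda^{14}S\sqrt{AHK}/\varepsilon$.

**Lemma 12.** $\langle\mathrm{Err}\rangle_q\le C\mathfrak B+8\Lambda^4\langle\Phi\rangle_q/L$.

*Proof.* The left side is the expectation of $\sum_k\mathbb 1_{\mathcal G_k}\sum_{\rm cells}d_k\,\mathrm{err}_k$. We bound this sum for each realization.

Call a cell *charged* if it belongs to a reward test, a reference test, or an exceptional window in Lem. 11. Divide the tests of the epoch into families according to level, type, amplitude and window length. There are at most $2\Lambda^3$ families. At most one test of a family is present in any episode, so each family has at most $SHK$ slots.

Let $N$ be the largest number of charged cells for a single pair $z$ in a given family. Since $W_i^2m_i=C_1^2L^2\Lambda^2$, Lem. 11 gives the following bounds.

| Family | $\nu^2$ | Number of blocks | $\nu^2N$ |
|---|---|---|---|
| reward or reference | $L\alpha$ | $\le1+1/\alpha$ | $\le2L$ |
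| increment, $\alpha<W_i$ | $\alpha W_i$ | $m_i+1$ | $\le CL^3\Lambda^4$ |
| increment, $W_i\le\alpha<2W_i$ | $\alpha^2$ | $m_i+1$ | $\le CL^3\Lambda^4$ |
| increment, $\alpha\ge2W_i$ | $\alpha^2$ | $\le1+8/\alpha$ | $\le CL\Lambda^2$ |

Apply Prop. 4(b) to the charged cells, and use Cauchy–Schwarz within each family. Apart from the $\alpha_0$ terms, they contribute at most
$$2\Lambda^3\cdot C\sigma\sqrt\Lambda\cdot\sqrt{SA\,L^3\Lambda^4}\cdot\sqrt{SHK}\le C\mathfrak B.$$

For an uncharged cell, Prop. 4(a) and Lem. 11 give
$$\mathrm{err}\le4\alpha_0+2\Psi_k(z,j)/L$$
whenever the cell is used with next clock $(i,j)$. Since $\Psi_k\ge0$, we may sum the right side over all increment cells, charged or not. The resulting bound for episode $k$ does not depend on later episodes, so we can take its expectation given the past.

For each level, window length and amplitude, Lem. 8(a) and (b) give $\mathbb E\sum^{(i)}\Psi_k\le4\Lambda\Phi_k$. There are at most $\Lambda^3$ such triples, which yields the term $8\Lambda^4\langle\Phi\rangle_q/L$.

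All the $\alpha_0$ terms together are at most $CHK\Lambda^2\alpha_0\le C\Lambda^2$. ∎

**Bounding the Bellman residuals.** On $\mathcal G_k$, Eq. (3) gives $V^{k+1}\le\max_aQ^k$. So at the greedy action,
$$g^{V^k}_t\le(V^k-V^{k+1})_{c_t}(s_t)+\big(Q^k_{c_t}(s_t,a_t)-(\mathcal T_{a_t}V^k)_{c_t}(s_t)\big).$$
By (2), the expected sum of the second term over the episode is at most $\mathrm{Err}_k+H\Lambda\alpha_0$.

The first term is nonnegative, and $V^{k+1}$ is determined before episode $k$. Its expected sum over the episode is therefore at most
$$\sum_{i,t,s}\mathbb E_{\rm ticks}\,(V^k-V^{k+1})_{c^i_t}(s).$$
The ticks have the same law in every episode, so these sums telescope over $k$ to at most $\Lambda HS$. Since $K\ge H$, this is at most $\mathfrak B$.

Combining this with Lems. 10 and 12,
$$\langle\Gamma(V)+4J\rangle_q\le C\mathfrak B+\frac{C'\Lambda^4}{L}\big\langle\bar U+\Gamma(V)+4J\big\rangle_q,$$
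where $C'$ does not depend on $C_2$. Choose $C_2\ge5C'$ and rearrange. By Lem. 7,
$$X_q:=\langle\bar V-G\rangle_q\le\langle\Gamma(V)+4J\rangle_q\le C\mathfrak B+\tfrac14\langle\bar U\rangle_q.$$

**Recursion over epochs.** Let $k$ lie in epoch $q\ge1$, and let $k'$ lie in epoch $q-1$. On $\mathcal G_k\subseteq\mathcal G_{k'}$, optimism and monotonicity give
$$\bar U^k\le\bar R-v^\star\le\bar V^{k'}-G_{k'}.$$
Epoch $q$ has at most twice as many episodes as epoch $q-1$, so $\langle\bar U\rangle_q\le2X_{q-1}$. Also $\langle\bar U\rangle_0=0$. Thus $X_q\le C\mathfrak B+X_{q-1}/2$, and by induction $X_q\le2C\mathfrak B$ for every $q$.

There are at most $\Lambda$ epochs, and the episodes outside the good events contribute at most $K\,\mathbb P(\mathcal G_K^c)\le1$. The normalized regret is therefore at most $C\Lambda\mathfrak B$. Multiplying by $H$ proves Thm. 5. ∎
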